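# Equilibrium Selection Cannot Hide Strategic Interaction: The Exact Power of Tests of Model Incompleteness

Claude

*Autonomous unpublished manuscript*

## Abstract

A discrete game is complete when its players do not interact and typically incomplete when they do. We ask whether an unknown selection mechanism, helped by nuisance parameters, can conceal the difference. In any finite game with additive, strictly log-concave shocks, it cannot. For binary games with independent shocks, we obtain the exact asymptotic power of a score test computed from one play of one large game. The formula holds uniformly over all selection mechanisms and all bounded interaction strengths, on sparse and dense networks, without a stability or weak-dependence condition. No valid test guarantees more. Incompleteness itself guarantees power: with linear externalities, if the equilibrium is unique with probability $\pi$, the power is asymptotically at least $\Phi(2\sqrt{\ln(1/\pi)}-z_\alpha)$. The constant 2 is sharp.

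## 1 Introduction

Discrete games are a standard tool for studying market entry, peer effects, and network formation. Given parameters $\theta$ and payoff shocks $U$, such a model says only that the observed outcome satisfies
$$Y\in G(U;\theta),\tag{1.1}$$
where $G$ is the set of pure strategy Nash equilibria. Write $\theta=(\beta,\delta)$, where $\beta$ measures strategic interaction and $\delta$ is a nuisance parameter. If $\beta=0$, then $G$ is a singleton and the model is *complete*. Otherwise $G$ may have many elements. The model is then *incomplete*, because it does not say which one is played.

Chen and Kaido (2022) propose testing completeness with a score statistic, which requires estimating $\delta$ only in the complete model. Their theorem on the test concerns its size. The purpose of the test, however, is to detect interaction however equilibria are selected, and this raises three questions.

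1. Can a selection mechanism at $(\beta,\delta)$ reproduce the complete model at some other value $\delta'$? Their separation condition compares the two hypotheses at a common $\delta$ and does not exclude this.
2. How much power can be guaranteed, and by which test?
3. How is that power related to the extent of incompleteness?

These questions are hardest when the data come from one large game. There are then no independent replications, and selection can tie all outcomes together.

This paper answers all three. Theorem 3.1 shows that no selection reproduces a model without interaction. It allows any number of players and actions, arbitrary payoff interactions, and correlated shocks with a known, strictly log-concave density.

Our main result, Theorem 3.2, concerns binary games with independent shocks and many players. A sample of independent markets is a special case. We give a score test and an explicit distance $D_N(\theta)$ such that
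$$\sup_{\theta}\ \sup_{\text{selections}}\ \big|\Pr(\text{reject})-\Phi(D_N(\theta)-z_\alpha)\big|\to0,\tag{1.2}$$
where $\Phi$ is the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$. No test of level $\alpha$ has a higher asymptotic power guarantee at any $\theta$. The supremum includes strong interactions, under which there may be exponentially many equilibria that disagree about most players. Theorem 3.3 then bounds the power from below in terms of the probability of multiple equilibria alone.

The proofs combine two arguments. First, the score of the complete model dominates the log-likelihood ratio of every equilibrium distribution, and yet it has mean zero under the null. This handles strong interactions without solving the game. Second, at the detection boundary, multiplicity comes from a Poisson number of mutually pivotal pairs of players. Counting these pairs shows that choosing an equilibrium uniformly at random is least favorable, and it yields the constants.

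### 1.1 Relation to the Literature

Epstein, Kaido, and Seo (2016) study inference when selection is arbitrarily dependent across markets. In that framework, Kaido and Zhang (2019) derive minimax tests between two parameter values and conditional uniformly most powerful tests along directed paths. Their main results use a product structure that a single network lacks. De Paula and Tang (2012) identify the sign of interaction in games of incomplete information. Theorem 3.1 gives a counterpart for complete information.

The closest work on a single game is Pelican and Graham (2020). They construct an exactly similar test for logit network formation with many nuisance parameters and show that it is locally best regardless of selection. Our score is of the same kind. Their optimality concerns the slope of the power function at $\beta=0$, whereas we determine the whole power function and its envelope. Gao and Li (2026) construct finite-sample confidence sets from one network without restricting selection. Normal approximations for large games use exchangeability (Menzel, 2016) or limits on both interaction strength and selection (Leung and Moon, 2019). Frobenius-norm detection thresholds are known for the Ising model (Bhattacharya and Mukherjee, 2018), which has a unique likelihood. To our knowledge, (1.2) is the first exact power envelope for a large network game with unrestricted selection.

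Several ingredients are borrowed. The bound (2.1) below is due to Andrews, Berry, and Jia (2004) and Ciliberto and Tamer (2009), and Koh (2022) uses its log-concavity to compute outer sets. Our variance formula resembles that of Moran's statistic (Kelejian and Prucha, 2001). Branching bounds on equilibrium sets appear in Leung (2020). Our central limit argument uses discrete integration by parts, as in Nourdin, Peccati, and Reinert (2010).

## 2 Set-up

There are $N$ players, and covariates are held fixed. Player $j$ chooses $y_j\in\{0,\dots,m_j\}$. Her payoffs relative to action 0 are the coordinates of $\eta_j(y)+U_j\in\mathbb R^{m_j}$, where $\eta_j(y)$ does not depend on $y_j$. We stack these vectors into $\eta(y)$ and $U$. The law of $U$ is known and has a density. We assume that the set $G$ of pure strategy Nash equilibria is almost surely nonempty.

Let $\mathcal Q$ be the set of laws of random profiles $Y$ with $Y\in G$ almost surely. The selection may depend on all shocks and on outside randomization. Every $Q\in\mathcal Q$ satisfies
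$$Q(y)\le L(y)\equiv\Pr(y\in G).\tag{2.1}$$
The function $L$ need not be a probability mass function. Its sum is the expected number of equilibria.

If $\eta(y)=a$ for all $y$, there is no interaction, and the outcome has a unique law $p_a$. In general, $L(y)=p_{\eta(y)}(y)$.

From Section 3.2 on, actions are binary and
$$\eta_j(y)=x_j'\delta+\beta s_j(y).\tag{2.2}$$
Here $x_j\in\mathbb R^d$, and the *externality* $s_j$ is a known function of the other players' actions. The sign of the interaction is absorbed into $s$, so $\beta\ge0$. We write $X$ for the matrix with rows $x_j'$, and $\mathcal Q_\theta$ and $L_\theta$ for the objects above. We abbreviate $p_{X\delta}$ to $p_\delta$ and denote its expectation by $E_\delta$.

### 2.1 Motivating examples

**Example 1 (Market Entry).** Players are firms in $n$ markets, each with at least two and boundedly many firms. Let $s_j(y)$ be $-w_j$ times the number of rivals of $j$ that enter, with weights $w_j$ in a compact subset of $(0,\infty)$. We treat the whole sample as one game, so selection may be dependent across markets. With two firms, this is the entry game of Chen and Kaido (2022) along any ray of alternatives.

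**Example 2 (Peer Effects).** Players are the nodes of a network, and $s_j(y)$ is the average action of the $n_j\ge1$ neighbors of $j$.

**Example 3 (Network Formation).** Players are the unordered pairs $ab$ of $n$ agents, and $y_{ab}$ indicates a link. Let $s_{ab}(y)=n^{-1}\sum_{c\ne a,b}y_{ac}y_{bc}$, which captures a taste for common friends. The equilibria are the networks that are pairwise stable with transfers.

## 3 Testing Hypotheses

The null hypothesis is that there is no interaction. In (2.2) it reads $H_0:\beta=0$, against $H_1:\beta>0$. The *power guarantee* of a test is its lowest rejection probability over $\mathcal Q_\theta$. All proofs are in Appendix C.

### 3.1 Robust Testability

Fix any null value $a$, and consider the score of the complete model in the direction of the game:
$$T(y)=(\eta(y)-a)'\nabla_a\ln p_a(y).\tag{3.1}$$

**Theorem 3.1.** *Suppose $U$ has density $e^{-\Psi}$ with $\Psi$ finite and strictly convex. Suppose $\eta$ is not identically equal to $a$. Then $E_{p_a}[T]=0$, and every $Q\in\mathcal Q$ satisfies*
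$$Q(y)\le p_a(y)e^{T(y)}\ \text{ for all }y,\qquad E_Q[T]>0.\tag{3.2}$$
*In particular, if $\eta$ is not constant, no selection mechanism generates $p_a$ for any $a$.*

The theorem covers multinomial logit shocks and normal shocks with any nonsingular covariance matrix.

It also identifies the sign of the interaction. Take (2.2) with $s$ nonconstant and $\beta\neq0$ of either sign. Let $a=X\delta'$, where $\delta'$ solves the population likelihood equations of the complete model under $Q$. Then $E_Q[T]=\beta E_Q[s(Y)'\nabla_a\ln p_a(Y)]$. The expected score therefore has the sign of $\beta$ under every selection, however large $|\beta|$ is.

### 3.2 Score Tests

We now specialize to (2.2). Let $\Theta=[0,\bar\beta]\times\Theta_\delta$, where $\bar\beta>0$ is arbitrary and $\Theta_\delta\subset\mathbb R^d$ is a compact box with nonempty interior. Let $K$ be any finite constant.

**Assumption 1.** (i) The $U_j$ are i.i.d. The function $F(t)=\Pr(t+U_j\ge0)$ is three times continuously differentiable, $f=F'>0$, and $\ln F$ and $\ln(1-F)$ have strictly negative second derivatives. (ii) $\|x_j\|\le K$, $|s_j|\le K$, and the eigenvalues of $X'X/N$ are at least $1/K$. (iii) $G\neq\varnothing$ almost surely for each $\theta\in\Theta$.

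Part (i) includes probit and logit. For a function $H$ on $\{0,1\}^N$, let $\partial_kH(y)$ be its value with $y_k=1$ minus its value with $y_k=0$. Define the *influence matrix* $\Gamma$ by $\Gamma_{jk}=\max_y|\partial_ks_j(y)|$, and let $\|\Gamma\|_F^2=\sum_{j,k}\Gamma_{jk}^2$.

**Assumption 2.** (i) The row and column sums of $\Gamma$ are at most $K$. (ii) $\sum_l\max_y|\partial_l\partial_ks_j(y)|\le K\Gamma_{jk}$ for all $j,k$. (iii) $\|\Gamma\|_F^2\le K\sum_j\operatorname{Var}_\delta(s_j(Y))$ for all $\delta\in\Theta_\delta$.

Parts (ii) and (iii) hold for every linear externality. Since $\bar\beta K$ is arbitrary, part (i) is not a contraction condition.

Let $\ell(y_j,t)=y_j\ln F(t)+(1-y_j)\ln(1-F(t))$, and let $\dot\ell$ and $\ddot\ell$ be its derivatives in $t$. At a null value $\delta'$, put
$$\psi_j=\dot\ell(Y_j,x_j'\delta'),\quad f_j=f(x_j'\delta'),\quad q_j=F(x_j'\delta')(1-F(x_j'\delta')),\quad\omega_j=f_j^2/q_j,$$
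and let $\Omega=\operatorname{diag}(\omega_j)$. The restricted maximum likelihood estimator $\hat\delta$ maximizes $p_\delta(Y)$ over $\Theta_\delta$. Hats denote evaluation at $\hat\delta$. Define
$$\hat S=\sum_j\hat\psi_js_j(Y),\qquad
\hat\sigma^2=\min_{g\in\mathbb R^d}\sum_j\hat\omega_j\big(s_j(Y)-x_j'g\big)^2+\sum_{j,k}\hat f_j\hat f_k\,\partial_ks_j(Y)\,\partial_js_k(Y).\tag{3.3}$$
The test rejects when $\hat S>z_\alpha\hat\sigma$, where $\alpha\in(0,1/2)$. It requires one probit or logit fit and one weighted regression.

The minimization over $g$ accounts for the estimation of $\delta$. It is needed because the scores for $\delta$ and $\beta$ have covariance $X'\Omega E_{\delta'}[s]$, which is generally nonzero. The second term accounts for mutual influence and is nonnegative by Lemma A.1.

We measure the distance from $\theta$ to the null by the smallest variance of the score (3.1). With $\Delta=\eta-X\delta'$, we have $T=\psi'\Delta$ and $\operatorname{Var}_{\delta'}(T)=v_1+v_2$, where
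$$v_1=\sum_j\omega_jE_{\delta'}[\Delta_j^2],\qquad v_2=\sum_{j,k}f_jf_kE_{\delta'}[\partial_k\Delta_j\,\partial_j\Delta_k].\tag{3.4}$$
Set
$$D_N(\theta)^2=\min_{\delta'\in\Theta_\delta}(v_1+v_2).\tag{3.5}$$
Computing $D_N$ does not require solving the game.

**Proposition 3.1.** *Under Assumptions 1–2, there are constants $c,C,\beta_*>0$, depending only on $(F,K,\Theta)$, such that for all $N$, $\theta\in\Theta$, and $z\ge0$,*
$$\sup_{Q\in\mathcal Q_\theta}Q(\hat S\le z\hat\sigma)\le C\,M_N\exp\{Cz^2-cD_N(\theta)^2\},$$
*where $M_N=1$ if $\beta\le\beta_*$ and $M_N=N^{d/2}$ otherwise.*

### 3.3 Asymptotic Properties

Consider any sequence of games that satisfy Assumptions 1–2 with the same $(F,K,\Theta)$ as $N\to\infty$.

**Assumption 3.** $I_N/\ln N\to\infty$, where $I_N=\min_{\delta\in\Theta_\delta}\min_{g}E_\delta\|s(Y)-Xg\|^2$.

It suffices that $\|\Gamma\|_F^2/\ln N\to\infty$. The assumption excludes a single group whose members all respond to the group mean, where an intercept absorbs the externality (Manski, 1993). Examples 1 and 3 satisfy Assumptions 2–3. So does Example 2 if the column sums of $\Gamma$ are bounded and $\max_jn_j=o(N/\ln N)$; see Appendix B.

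Let $\Theta^\circ=[0,\bar\beta]\times\Theta^\circ_\delta$, where $\Theta_\delta^\circ$ is any compact subset of the interior of $\Theta_\delta$. Tests $\phi_N$ have *asymptotic level* $\alpha$ if $\limsup_N\sup_{\delta\in\Theta_\delta^\circ}E_\delta[\phi_N]\le\alpha$ for every such subset.

**Theorem 3.2.** *Suppose Assumptions 1–3 hold.*

*(i) The score test satisfies*
$$\sup_{\theta\in\Theta^\circ}\ \sup_{Q\in\mathcal Q_\theta}\big|Q(\hat S>z_\alpha\hat\sigma)-\Phi(D_N(\theta)-z_\alpha)\big|\to0.$$

*(ii) Any tests $\phi_N$ of asymptotic level $\alpha$ satisfy*
$$\limsup_{N\to\infty}\ \sup_{\theta\in\Theta^\circ}\Big\{\inf_{Q\in\mathcal Q_\theta}E_Q[\phi_N]-\Phi(D_N(\theta)-z_\alpha)\Big\}\le0.$$

Because $D_N=0$ under the null, part (i) includes size control. The score test is therefore asymptotically uniformly most powerful with respect to the power guarantee.

The next result identifies a least favorable parametric model. Let $\bar Q_\theta$ be the law of an equilibrium drawn uniformly from $G$, and let $\pi_N(\theta)=\Pr(|G|=1)$.

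**Proposition 3.2.** *Suppose Assumptions 1–3 hold, $\theta_N\in\Theta^\circ$, and $D_N=D_N(\theta_N)$ is bounded. Evaluate $T$ and $v_2$ at a minimizer $\delta'$ in (3.5). Then*
$$\sum_y\big|\bar Q_{\theta_N}(y)-p_{\delta'}(y)e^{T(y)-D_N^2/2}\big|\to0,\qquad\pi_N(\theta_N)=e^{-v_2/2}+o(1).$$

Thus incompleteness need not vanish under local alternatives. Its extent is governed by the same term $v_2$ that enters the variance of the score. This leads to a power bound that involves no other feature of the game.

**Theorem 3.3.** *Under Assumptions 1–3, uniformly over $\theta\in\Theta^\circ$ and $Q\in\mathcal Q_\theta$,*
$$Q(\hat S>z_\alpha\hat\sigma)\ge\Phi\Big(\sqrt{\kappa\ln(1/\pi_N(\theta))}-z_\alpha\Big)-o(1)$$
*with $\kappa=2$. If every $s_j$ is a polynomial of degree at most $r$, this holds with $\kappa=2+2/r$. For linear externalities, no test of asymptotic level $\alpha$ achieves a constant larger than $\kappa=4$ in all games.*

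Take linear externalities and a 5% test. If the observed game has multiple equilibria with probability one half, the limiting power exceeds 0.50. If that probability is 0.9, it exceeds 0.91. In Example 1, the relevant event is that at least one sampled market has multiple equilibria.

**Example 2 (continued).** Let the network be undirected with common degree $n_0=o(N/\ln N)$, and let $x_j=1$. Along sequences with bounded $D_N$,
$$D_N^2=2f(\delta)^2\beta^2N/n_0+o(1)=4\ln(1/\pi_N)+o(1).\tag{3.6}$$
Interaction becomes detectable when $\beta$ is of order $\sqrt{n_0/N}$, which is exactly when multiple equilibria appear.

### 3.4 Inference on Parameters

Chen and Kaido (2022) leave open the uniform validity of inference that follows the test. Our results give a valid procedure for games.

Consider $\lambda'\delta$ for a fixed $\lambda\ne0$, and let $\hat g$ be the minimizer in (3.3). Undetected interaction biases $\hat\delta$, so we correct both the estimator and its standard error:
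$$\tilde\delta=\hat\delta-\hat g\,\hat S/\hat\sigma^2,\qquad\widehat{se}^2=\lambda'(X'\hat\Omega X)^{-1}\lambda+(\lambda'\hat g)^2/\hat\sigma^2.$$

- If the test does not reject, report $\lambda'\tilde\delta\pm z_{\alpha_1/2}\widehat{se}$.
- If it rejects, report any set with coverage at least $1-\alpha_2$ under all parameters and selections.

One choice in the second step is $\{\lambda'\delta:\theta\in\Theta,\ L_\theta(Y)\ge\alpha_2\bar q(Y)\}$ for a fixed probability mass function $\bar q$. It is valid by (2.1), in the spirit of Kaido and Zhang (2025).

**Proposition 3.3.** *Under Assumptions 1–3, the reported set covers $\lambda'\delta$ with probability at least $1-\alpha_1-\alpha_2-o(1)$, uniformly over $\theta\in\Theta^\circ$ and $Q\in\mathcal Q_\theta$.*

## 4 Concluding Remarks

In the games studied here, selection cannot make interaction look like its absence. A score test attains the best power guarantee, and multiplicity of equilibria ensures that this guarantee is high.

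All results assume pure strategies and a known shock distribution. The exact power formula also uses independent shocks and finitely many nuisance parameters. Extending it to a growing number of fixed effects remains open, as does removing the logarithm from Assumption 3.

## References

Andrews, D. W. K., S. Berry, and P. Jia (2004): "Confidence Regions for Parameters in Discrete Games with Multiple Equilibria, with an Application to Discount Chain Store Location," working paper.

Arratia, R., L. Goldstein, and L. Gordon (1989): "Two Moments Suffice for Poisson Approximations: The Chen–Stein Method," *Annals of Probability*, 17, 9–25.

Bhattacharya, B. B., and S. Mukherjee (2018): "Inference in Ising Models," *Bernoulli*, 24, 493–525.

Chen, S., and H. Kaido (2022): "Robust Tests of Model Incompleteness in the Presence of Nuisance Parameters," arXiv:2208.11281.

Ciliberto, F., and E. Tamer (2009): "Market Structure and Multiple Equilibria in Airline Markets," *Econometrica*, 77, 1791–1828.

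de Paula, Á., and X. Tang (2012): "Inference of Signs of Interaction Effects in Simultaneous Games with Incomplete Information," *Econometrica*, 80, 143–172.

Dubuc, S. (1977): "Critères de convexité et inégalités intégrales," *Annales de l'Institut Fourier*, 27, 135–165.

Epstein, L. G., H. Kaido, and K. Seo (2016): "Robust Confidence Regions for Incomplete Models," *Econometrica*, 84, 1799–1838.

Gao, W. Y., and M. Li (2026): "Single-Network Finite-Sample Inference in Strategic Network Formation Models," arXiv:2607.27505.

Kaido, H., and Y. Zhang (2019): "Robust Likelihood Ratio Tests for Incomplete Economic Models," arXiv:1910.04610, as revised.

Kaido, H., and Y. Zhang (2025): "Universal Inference for Incomplete Discrete Choice Models," arXiv:2501.17973.

Kelejian, H. H., and I. R. Prucha (2001): "On the Asymptotic Distribution of the Moran I Test Statistic with Applications," *Journal of Econometrics*, 104, 219–257.

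Koh, P. S. (2022): "Estimating Discrete Games of Complete Information: Bringing Logit Back in the Game," arXiv:2205.05002.

Leung, M. P. (2020): "Equilibrium Computation in Discrete Network Games," *Quantitative Economics*, 11, 1325–1347.

Leung, M. P., and H. R. Moon (2019): "Normal Approximation in Large Network Models," arXiv:1904.11060.

Manski, C. F. (1993): "Identification of Endogenous Social Effects: The Reflection Problem," *Review of Economic Studies*, 60, 531–542.

Menzel, K. (2016): "Inference for Games with Many Players," *Review of Economic Studies*, 83, 306–337.

Nourdin, I., G. Peccati, and G. Reinert (2010): "Stein's Method and Stochastic Analysis of Rademacher Functionals," *Electronic Journal of Probability*, 15, 1703–1742.

Pelican, A., and B. S. Graham (2020): "An Optimal Test for Strategic Interaction in Social and Economic Network Formation between Heterogeneous Agents," arXiv:2009.00212.

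Talagrand, M. (1995): "Concentration of Measure and Isoperimetric Inequalities in Product Spaces," *Publications Mathématiques de l'IHÉS*, 81, 73–205.

## Appendix A: Notation and Preliminaries

We use the following published results.

- **Prékopa–Leindler inequality.** Let $g_0,g_{1/2},g_1\ge0$ have finite positive integrals, with $g_{1/2}(\frac{w+w'}2)^2\ge g_0(w)g_1(w')$ for all $w,w'$. Then $(\int g_{1/2})^2\ge\int g_0\int g_1$. Equality implies that $g_1$ is a.e. a multiple of a translate of $g_0$ (Dubuc, 1977).
- **Convex distance inequality** (Talagrand, 1995). Suppose that for each $y$ there is $w(y)\in\mathbb R_+^N$ with $\|w(y)\|\le\tau$ and $H(y)\le H(y')+\sum_kw_k(y)1\{y_k\ne y_k'\}$ for all $y'$. Under a product measure, $H$ differs from its median by at least $t$ with probability at most $4e^{-t^2/(4\tau^2)}$.
- **Poisson approximation** (Arratia, Goldstein, and Gordon, 1989). Let $Z=\sum_e1_e$ be a sum of indicators. Suppose $1_e$ is independent of the collection of indicators outside a set $\mathcal B_e\ni e$. The total variation distance from $Z$ to the Poisson law with the same mean is at most
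$$\sum_e\sum_{e'\in\mathcal B_e}E[1_e]E[1_{e'}]+\sum_e\sum_{e'\in\mathcal B_e\setminus\{e\}}E[1_e1_{e'}].$$

Positive constants $c,C$ may change between lines. They depend only on $(F,K,\Theta)$, except in asymptotic arguments, where they may depend on the sequence considered. All payoff indices lie in a fixed compact interval. On it, $F$, $1-F$, $f$, and $-\ddot\ell$ lie in $[c,C]$, and the first three derivatives of $\ell$ are bounded.

We write $\Pr$ and $\mathbb E$ for the law of the shocks. Given a null value $\delta'$, we write $p=p_{\delta'}$ and use $P$ and $E$ for this product law. For any $H$,
$$E[\psi_jH]=f_jE[\partial_jH],\qquad\operatorname{Var}(H)\le\sum_jq_jE[(\partial_jH)^2].\tag{A.1}$$
The identity holds because $\psi_j=f_j(Y_j-EY_j)/q_j$. The inequality is the Efron–Stein inequality. If each $\xi_j$ does not depend on $y_j$, the identity gives $E[\psi'\xi]=0$, and applying it twice gives
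$$E[(\psi'\xi)^2]=\sum_j\omega_jE[\xi_j^2]+\sum_{j,k}f_jf_kE[\partial_k\xi_j\,\partial_j\xi_k]\le CE\|\xi\|^2+C\sum_{j,k}E[(\partial_k\xi_j)^2].\tag{A.2}$$
This proves the variance formula (3.4).

A *perturbation* is a function $\Delta=b+\beta s$ with $b\in\mathbb R^N$ and $|\beta|\le\bar\beta$. We associate with it
$$B=|\beta|\Gamma,\qquad V=E\|\Delta\|^2,\qquad T=\psi'\Delta,\qquad v=v_1+v_2=E[T^2].$$
By Assumption 2(i), the operator norm of $B$ is at most $K|\beta|$.

**Lemma A.1.** *Under Assumptions 1–2:*

*(a) $\partial_ks_j\,\partial_js_k\ge0$ everywhere.*

*(b) $\|B\|_F^2/K\le V-\|E\Delta\|^2\le\|B\|_F^2$, and $cV\le v\le CV$.*

*(c) $\|E_{\delta'}s-E_{\delta''}s\|\le C\|X(\delta'-\delta'')\|$.*

*(d) Fix $t>0$. Then $Ee^{-t\|\Delta\|^2}\le Ce^{-cV}$, with constants that also depend on $t$. If $\beta\to0$ and $V=O(1)$, then $Ee^{t\|\Delta\|^2}=O(1)$.*

*Proof.* (a) Suppose the product is negative at $y$. With positive probability, the following occur together: $y_l$ is strictly dominant for all $l\ne j,k$; $-U_j$ lies strictly between the two values of $\eta_j$ obtained by varying $y_k$; and likewise for $U_k$. Players $j$ and $k$ then play matching pennies, which contradicts Assumption 1(iii).

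(b) The first claim follows from Assumption 2(iii) and (A.1). The second follows because $0\le v_2\le C\|B\|_F^2$.

(c) Coupling the coordinates gives $|E_{\delta'}s_j-E_{\delta''}s_j|\le C\sum_k\Gamma_{jk}|x_k'(\delta'-\delta'')|$. Now use the operator norm of $\Gamma$.

(d) Given $y$, choose a unit vector $u$ with $u'\Delta(y)=\|\Delta(y)\|$. Then
$$\|\Delta(y)\|\le\|\Delta(y')\|+\sum_k\Big(\sum_j|u_j|B_{jk}\Big)1\{y_k\ne y_k'\}.$$
So the convex distance inequality applies with $\tau=K|\beta|$. The median $M$ of $\|\Delta\|$ therefore satisfies $M^2/2\le V\le2M^2+C$. Moreover,
$$Ee^{-t\|\Delta\|^2}\le e^{-tM^2/4}+4e^{-M^2/(16K^2\bar\beta^2)},$$
which gives the first claim. Integrating the tail bound gives the second. ∎

## Appendix B: Details on the Examples

Equilibria exist in Example 1 because dividing the payoff of firm $j$ by $w_j$ gives a potential game. They exist in Examples 2 and 3 by Tarski's fixed point theorem.

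In each example, $s_j$ is a multilinear polynomial of degree $r\le2$ whose coefficients share a sign. For such a polynomial, $\Gamma_{jk}$ is the sum of the absolute coefficients of the monomials containing $y_k$. Hence Assumption 2(ii) holds with constant $r-1$, and $|E\partial_ks_j|\ge c\Gamma_{jk}$. Bessel's inequality, $\operatorname{Var}(s_j)\ge\sum_kq_k(E\partial_ks_j)^2$, then gives Assumption 2(iii). For linear $s_j$, this argument needs no sign restriction.

The row and column sums of $\Gamma$ are bounded in Examples 1 and 3, and $\|\Gamma\|_F^2$ is of order $n$ in both. In Example 2, the row sums equal one and $\|\Gamma\|_F^2=\sum_j1/n_j$.

## Appendix C: Lemmas and Proofs

Sections C.1 and C.2 prove the finite-sample results. Section C.3 studies weak interactions, and Section C.4 combines the two regimes.

### C.1 Robust testability

*Proof of Theorem 3.1.* Let $\mathcal C_y$ be the set of payoff vectors at which $y_j$ is optimal for every $j$. This is a closed convex cone with nonempty interior. It contains no line, because the payoff of action 0 is normalized to zero. We have
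$$p_a(y)=\int_{\mathcal C_y}e^{-\Psi(w-a)}dw>0.$$
This function is log-concave in $a$ by the Prékopa–Leindler inequality. It is continuously differentiable, because an everywhere positive log-concave density has an integrable weak gradient.

Put $\Delta=\eta-a$. Under $p_a$, the law of $Y_{-j}$ does not depend on $a_j$. Since $\Delta_j$ does not depend on $y_j$,
$$E_{p_a}[T]=\sum_j\sum_{y_{-j}}\Delta_j(y)'\nabla_{a_j}\sum_{y_j}p_a(y)=0.$$
By (2.1) and concavity,
$$Q(y)\le L(y)=p_{a+\Delta(y)}(y)\le p_a(y)e^{T(y)}.\tag{C.1}$$

We claim that the last inequality is strict if $\Delta(y)\ne0$. Otherwise $t\mapsto\ln p_{a+t\Delta(y)}(y)$ is affine on $[0,1]$. The functions $g_t(w)=1_{\mathcal C_y}(w)e^{-\Psi(w-a-t\Delta(y))}$ then give equality in the Prékopa–Leindler inequality, so $g_1$ is a multiple of a translate of $g_0$. Both have support $\mathcal C_y$, which contains no line, so the translation is zero. Thus $\Psi(w-a-\Delta(y))-\Psi(w-a)$ is constant on an open set. But strict convexity makes it strictly monotone in the direction $\Delta(y)$. This proves the claim.

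By (C.1), $E_Q[T]\ge E_Q[\ln(Q/p_a)]\ge0$. If $E_Q[T]=0$, then $Q=p_a$. In that case $Q$ charges a point with $\Delta(y)\neq0$, and the claim makes the first inequality strict, a contradiction. ∎

### C.2 The finite-sample power guarantee

For given $\theta$, write $\Delta_{\delta'}=\eta-X\delta'$, $V(\delta')=E_{\delta'}\|\Delta_{\delta'}\|^2$, and $\bar\Delta(\delta')=E_{\delta'}\Delta_{\delta'}$. By Lemma A.1(c), there is $\beta_*>0$ such that
$$\|\bar\Delta(\delta')-\bar\Delta(\delta'')\|\ge\tfrac12\|X(\delta'-\delta'')\|\quad\text{whenever }\beta\le\beta_*.\tag{C.2}$$

*Proof of Proposition 3.1.* Fix $y$ with $\hat S\le z\hat\sigma$, and let $\hat\Delta=\beta s(y)+X(\delta-\hat\delta)$. Since $\ln L(y)=\sum_j\ell(y_j,\eta_j(y))$, strong concavity gives
$$\ln L(y)\le\ln p_{\hat\delta}(y)+\beta\hat S+\hat\psi'X(\delta-\hat\delta)-c_0\|\hat\Delta\|^2$$
for a constant $c_0>0$. The third term is nonpositive, because $\hat\delta$ maximizes the likelihood over a convex set containing $\delta$. By (3.3), $\beta\hat\sigma\le C(\|\hat\Delta\|+\|B\|_F)$. Hence
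$$\ln L(y)\le\ln p_{\hat\delta}(y)+Cz^2+Cz\|B\|_F-\tfrac{c_0}2\|\hat\Delta\|^2.$$

Divide each side of $\Theta_\delta$ into $\lceil\sqrt N\rceil$ equal intervals, and let $\mathcal N$ be the resulting grid. Let $\delta'\in\mathcal N$ be nearest to $\hat\delta$, so that $\|X(\delta'-\hat\delta)\|\le C$. Coordinates of $\hat\delta$ on the boundary are unchanged by this rounding, and the likelihood has zero derivative in the others. Thus $\hat\psi'X(\delta'-\hat\delta)=0$, and
$$\ln p_{\hat\delta}(y)\le\ln p_{\delta'}(y)+C,\qquad\|\hat\Delta\|^2\ge\tfrac12\|\Delta_{\delta'}(y)\|^2-C.$$
Now sum over $y$. By (2.1), Lemma A.1(d), and $\|B\|_F^2\le KV(\delta')$,
$$Q(\hat S\le z\hat\sigma)\le Ce^{Cz^2+Cz\|B\|_F}\sum_{\delta'\in\mathcal N}E_{\delta'}e^{-c_0\|\Delta_{\delta'}\|^2/4}\le Ce^{Cz^2}\sum_{\delta'\in\mathcal N}e^{-cV(\delta')}.$$
Since $V(\delta')\ge cD_N^2$ and $|\mathcal N|\le CN^{d/2}$, this proves the bound with $M_N=N^{d/2}$.

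Suppose $\beta\le\beta_*$, and let $\delta''$ minimize $V$ over $\Theta_\delta$. By (C.2), $\|X(\delta'-\delta'')\|\le4V(\delta')^{1/2}$. Therefore $V(\delta')\ge cD_N^2+cN\|\delta'-\delta''\|^2$. The sum $\sum_{\delta'\in\mathcal N}e^{-cN\|\delta'-\delta''\|^2}$ is bounded, which gives $M_N=1$. ∎

### C.3 Weak interactions

Fix a sequence of null values $\delta'$. We call a sequence of perturbations *local* if
$$V=O(1)\quad\text{and}\quad\epsilon\equiv K|\beta|+\max_{j,y}|\Delta_j(y)|\to0.$$
Linear combinations of local perturbations with bounded coefficients are local. For a local perturbation, $\|B\|_F=O(1)$, and the row sums, column sums, and operator norm of $B$ are at most $\epsilon$.

In this section, $G$ and $L$ refer to the game with $\eta=X\delta'+\Delta$. We write $\Pr_y$ and $\mathbb E_y$ for conditioning on $y\in G$. Under $\Pr_y$, the shocks remain independent, and their densities are uniformly bounded on bounded sets. Let $R_j=|\eta_j(y)+U_j|$, and let $y^J$ be $y$ with the actions of the players in $J$ reversed.

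**Lemma C.1.** *For a local perturbation, $\mathbb E|G|=O(1)$, and the Hamming diameter of $G$ is bounded in probability.*

*Proof.* If $y$ and $y^J$ are both equilibria, then $R_j\le\sum_{k\in J}B_{jk}$ for every $j\in J$. Hence, with $W=CB$,
$$\mathbb E_y\sum_J2^{|J|}1\{y^J\in G\}\le\sum_J\prod_{j\in J}\sum_{k\in J}W_{jk}=\sum_J\sum_{\varphi:J\to J}\prod_{j\in J}W_{j\varphi(j)}.\tag{C.3}$$
The graph of $\varphi$ consists of disjoint cycles with a rooted tree attached at each cycle vertex. Only cycles of length at least two contribute, because $W_{jj}=0$.

For large $N$, the row and column sums of $W$ are at most $1/4$. The total weight of all trees rooted at a given vertex $k$ is then at most 2. This follows by induction on depth from $\prod_j(1+2W_{jk})\le e^{1/2}\le2$. Dropping the disjointness requirements bounds (C.3) by
$$\prod_{\text{cycles}}\Big(1+\prod_{(j,k)\in\text{cycle}}2W_{jk}\Big)\le\exp\sum_{m\ge2}\operatorname{tr}\big[(2W)^m\big]\le\exp(8\|W\|_F^2)\le C.$$
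Here we used $\operatorname{tr}[(2W)^m]\le\|2W\|_F^2\,2^{-(m-2)}$.

Multiplying by $L(y)$ and summing over $y$ gives
$$\mathbb E\sum_{y,y'\in G}2^{\|y-y'\|_1}\le C\,\mathbb E|G|.$$
The left side is at least $(\mathbb E|G|)^2$, so $\mathbb E|G|\le C$. Markov's inequality then bounds the diameter. ∎

**Lemma C.2.** *For a local perturbation, the following hold under $P$.*

*(i) For uniformly bounded functions $w_j$ and $w_{jk}$, the variances of*
$$\sum_jw_j(Y_j)\Delta_j^2\qquad\text{and}\qquad\sum_{j\ne k}w_{jk}(Y_j,Y_k)(\partial_k\Delta_j)_\pm(\partial_j\Delta_k)_\pm$$
*tend to zero. The subscripts denote positive or negative parts.*

*(ii) $Ee^{itT}-e^{-vt^2/2}\to0$ for each $t$.*

*(iii) $\ln(L/p)=T-v_1/2+o_P(1)$, $L/p\le e^T$, and $Ee^{2T}=O(1)$.*

*Proof.* Let $B_{j,kl}=\max_y|\partial_k\partial_l\Delta_j|$. It is symmetric in $k$ and $l$, and $\sum_lB_{j,kl}\le KB_{jk}$.

(i) Changing $y_l$ changes the first statistic by at most $C\Delta_l^2+C\sum_jB_{jl}(|\Delta_j|+B_{jl})$. The squares of these bounds sum to at most $C\epsilon^2(\|\Delta\|^2+\|B\|_F^2)$.

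It changes the second statistic by at most
$$c_l=C\sum_kB_{lk}B_{kl}+C\sum_{j,k}B_{j,kl}B_{kj}.$$
Here $\max_lc_l\le C\epsilon^2$ and $\sum_lc_l\le C\|B\|_F^2$. In both cases, (A.1) gives the claim.

(ii) We have
$$\partial_jT=(f_j/q_j)\Delta_j+\sum_k\psi_k\,\partial_j\Delta_k.\tag{C.4}$$
By (A.2), $\sum_jE[(\partial_jT)^2]\le C(V+\|B\|_F^2)=O(1)$. By (A.1) and Taylor's theorem,
$$E[Te^{itT}]=\sum_jf_jE[\Delta_j\,\partial_je^{itT}]=it\,E[\Xi e^{itT}]+O(t^2\epsilon),\qquad\Xi=\sum_jf_j\Delta_j\,\partial_jT.$$
Also, $E\Xi=E[T^2]=v$ by (A.1). It suffices to show that $\operatorname{Var}(\Xi)\to0$. The characteristic function $\chi$ of $T$ then satisfies $\chi'(t)=-vt\chi(t)+o(1)$ locally uniformly, and integration gives the claim.

Put $\xi_k=\sum_jf_j\Delta_j\,\partial_j\Delta_k$, and let $\xi_k^0$ be its value with $y_k$ set to zero. Since $\partial_j\Delta_k$ does not depend on $y_k$,
$$\Xi=\sum_j\omega_j\Delta_j^2+\sum_{j,k}f_j\psi_kY_k\,\partial_k\Delta_j\,\partial_j\Delta_k+\psi'\xi^0.$$
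Part (i) covers the first two terms. For the third, $P(Y_k=0)\ge c$ gives $E\|\xi^0\|^2\le CE\|\xi\|^2\le C\epsilon^2V$. Moreover,
$$|\partial_l\xi_k^0|\le C\sum_j(B_{kj}B_{jl}+\epsilon B_{k,jl})\le C\big((B^2)_{kl}+\epsilon B_{kl}\big).$$
By (A.2), $E[(\psi'\xi^0)^2]=O(\epsilon^2)$.

(iii) Taylor's theorem gives
$$\ln(L/p)=T+\tfrac12\sum_j\ddot\ell(Y_j,x_j'\delta')\Delta_j^2+O(\epsilon\|\Delta\|^2).$$
The sum has mean $-v_1$, and its variance vanishes by (i). Concavity gives $L/p\le e^T$.

Finally, apply Lemma C.1 to the perturbation $4\Delta$. Its function $L$ is at least $p\,e^{4T-C\|\Delta\|^2}$, so $Ee^{4T-C\|\Delta\|^2}=O(1)$. The Cauchy–Schwarz inequality and Lemma A.1(d) give $Ee^{2T}=O(1)$. ∎

**Lemma C.3.** *Let $\theta\in\Theta$ be a sequence for which $\Delta=\eta-X\delta'$ is local.*

*(i) $E|\bar Q_\theta/p-e^{T-v/2}|\to0$ and $\Pr(|G|=1)=e^{-v_2/2}+o(1)$.*

*(ii) Every sequence $Q\in\mathcal Q_\theta$ is contiguous with respect to $P$. If $\tilde\Delta$ is local and $\tilde T=\psi'\tilde\Delta$ has unit variance, then $\tilde T-E[T\tilde T]$ converges in law to $N(0,1)$ under $Q$.*

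*Proof.* **Step 1: pivotal pairs generate equilibria.** Fix $y$ and work under $\Pr_y$. All bounds in this step are uniform in $y$.

Let $A_{jk}$ be the event that $y_j$ is not a best response to $y^{\{k\}}$. It depends only on $U_j$ and implies $R_j\le B_{jk}$. Call $\{j,k\}$ *pivotal* if $A_{jk}$ and $A_{kj}$ both occur. Let $Z$ be the number of pivotal pairs and $J$ their union. Then $\mathbb E_y|J|\le C\|B\|_F^2$.

Let $J_{-l}$ be the union of the pivotal pairs not containing $l$, and let $J_{-jk}$ be the union of those containing neither $j$ nor $k$. These subsets of $J$ are independent of $U_l$ and of $(U_j,U_k)$, respectively. Consider two events:

- (a) For some $l$, $R_l\le\sum_{k\in J_{-l}}B_{lk}$.
- (b) For some $j\ne k$, $R_k\le B_{kj}$ and $|\eta_j(y^{\{k\}})+U_j|\le\sum_{l\in J_{-jk}}B_{jl}$.

By independence and the bound on column sums, their probabilities are at most $C\epsilon\,\mathbb E_y|J|$ and $C\epsilon^2\,\mathbb E_y|J|$.

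Suppose neither event occurs. The pivotal pairs are then disjoint, since distinct pivotal pairs $\{j,k\}$ and $\{j,l\}$ would imply (a). Reverse the actions in any collection of pivotal pairs. A player who is not reversed still plays a best response, because (a) fails. A reversed player $j$ with partner $k$ has the same best response as against $y^{\{k\}}$, because (b) fails, and that response is $1-y_j$. The new profile is therefore an equilibrium, and
$$\Pr\nolimits_y(|G|\ge2^Z)=1-O(\epsilon).\tag{C.5}$$

**Step 2: the number of pivotal pairs.** Apply the Poisson approximation, taking two pairs to be neighbors when they share a player. The error is at most
$$C\epsilon^2\|B\|_F^2+C\sum_{j,k,l}B_{jk}B_{kj}B_{lj}=O(\epsilon).$$
Hence, with $\mu(y)=\mathbb E_yZ$, uniformly in $y$,
$$\mathbb E_y2^{-Z}=e^{-\mu(y)/2}+O(\epsilon),\qquad\Pr\nolimits_y(Z=0)=e^{-\mu(y)}+O(\epsilon).$$
The mean value theorem gives $\Pr_y(A_{jk})=(1+O(\epsilon))\big(\psi_j(2y_k-1)\partial_k\Delta_j\big)_+$. Therefore $\mu=(1+O(\epsilon))\mu_0$, where
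$$\mu_0=\sum_{j<k}|\psi_j\psi_k|\Big[1\{y_j=y_k\}(\partial_k\Delta_j)_+(\partial_j\Delta_k)_++1\{y_j\ne y_k\}(\partial_k\Delta_j)_-(\partial_j\Delta_k)_-\Big].$$
The differences in each term depend on neither $y_j$ nor $y_k$. Also, $E[|\psi_j|1\{Y_j=a\}]=f_j$ for $a=0,1$. With Lemma A.1(a), this gives $E\mu_0=v_2$. By Lemma C.2(i), $\mu(Y)=v_2+o_P(1)$.

**Step 3: proof of (i).** Let $\rho(y)=(L(y)/p(y))\,\mathbb E_y2^{-Z}$. Step 2 and Lemma C.2 give $\rho=e^{T-v/2}+o_P(1)$. Since $\rho\le e^T$ is bounded in $L^2(P)$, this approximation also holds in $L^1(P)$. Lemma C.2(ii) then gives $E\rho\to1$.

On the other hand, $\bar Q_\theta(y)=L(y)\,\mathbb E_y[1/|G|]$ sums to one. Thus
$$\sum_yL(y)\,\mathbb E_y\big[2^{-Z}-1/|G|\big]\to0.$$
By (C.5) and $\sum_yL(y)=O(1)$, the negative part of the integrand contributes $O(\epsilon)$. It follows that
$$\sum_yL(y)\,\mathbb E_y\big|2^{-Z}-1/|G|\big|\to0.\tag{C.6}$$
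Hence $E|\bar Q_\theta/p-\rho|\to0$, which proves the first claim.

For the second, note that $|1\{Z=0\}-1\{|G|=1\}|\le2\,|2^{-Z}-1/|G||$. By (C.6),
$$\Pr(|G|=1)=\sum_yL(y)\Pr\nolimits_y(|G|=1)=E\big[e^{T-v_1/2-v_2}\big]+o(1)=e^{-v_2/2}+o(1).$$

**Step 4: proof of (ii).** Contiguity follows from $Q/p\le e^T$ and $Ee^{2T}=O(1)$. Lemma C.2(ii), applied to linear combinations, shows that $(T,\tilde T)$ is asymptotically normal under $P$ along subsequences on which its covariance converges. Part (i) and Le Cam's third lemma give the claim for $\bar Q_\theta$.

For any other selection $Y$, draw $\bar Y$ uniformly from the same set $G$. By (C.4), $\max_{j,y}|\partial_j\tilde T|\to0$. By Lemma C.1, the number of coordinates in which $Y$ and $\bar Y$ differ is bounded in probability. Hence $\tilde T(Y)-\tilde T(\bar Y)\to0$ in probability. ∎

### C.4 Proofs of the asymptotic results

At a null value $\delta'$, define
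$$g=(X'\Omega X)^{-1}X'\Omega E[s],\qquad\sigma^2=\operatorname{Var}\big(\psi'(s-Xg)\big),\qquad\tilde\Delta=(s-Xg)/\sigma,\qquad\tilde T=\psi'\tilde\Delta.$$
The vector $g=g(\delta')$ is uniformly bounded and continuous in $\delta'$. By Lemma A.1(b), $\sigma^2\ge cI_N\to\infty$, and $\tilde\Delta$ is local. By construction and (A.1),
$$E[\tilde T^2]=1,\qquad E[\tilde T\,X'\psi]=X'\Omega E[\tilde\Delta]=0.\tag{C.7}$$

**Lemma C.4.** *Let $\delta'$ stay in a compact subset of the interior of $\Theta_\delta$. Under $P$, $\hat S/\sigma=\tilde T+o_P(1)$ and $\hat\sigma/\sigma=1+o_P(1)$.*

*Proof.* Strong concavity gives $cN\|\hat\delta-\delta'\|^2\le\psi'X(\hat\delta-\delta')$. Thus $\hat\delta-\delta'=O_P(N^{-1/2})$, and $X'\hat\psi=0$ with probability tending to one. Consider the vectors
$$H_1=N^{-1/2}\sum_j\ddot\ell(Y_j,x_j'\delta')\tilde\Delta_jx_j,\qquad H_2=N^{-1/2}X'\Omega\tilde\Delta.$$
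They have mean zero by (C.7). Changing one $y_l$ changes them by $o(N^{-1/2})$, uniformly in $l$ and $y$. So both are $o_P(1)$ by (A.1).

On the event $X'\hat\psi=0$, Taylor's theorem gives
$$\hat S/\sigma=\hat\psi'\tilde\Delta=\tilde T+H_1'\sqrt N(\hat\delta-\delta')+O\big(\sqrt N\|\tilde\Delta\|\,\|\hat\delta-\delta'\|^2\big)=\tilde T+o_P(1).$$

Next, $\hat\omega_j/\omega_j$ and $\hat f_j/f_j$ tend to one in probability, uniformly in $j$. All summands of $\hat\sigma^2$ are nonnegative, so
$$\frac{\hat\sigma^2}{\sigma^2}=(1+o_P(1))\Big\{\tilde\Delta'\Omega\tilde\Delta-H_2'(X'\Omega X/N)^{-1}H_2+\sum_{j,k}f_jf_k\,\partial_k\tilde\Delta_j\,\partial_j\tilde\Delta_k\Big\}.$$
By Lemma C.2(i), the expression in braces equals $E[\tilde T^2]+o_P(1)=1+o_P(1)$. ∎

*Proof of Theorem 3.2 and Proposition 3.2.* It suffices to consider arbitrary sequences $\theta\in\Theta^\circ$ and $Q\in\mathcal Q_\theta$ along which $D_N\to D\in[0,\infty]$. Lemma A.1(b) gives $D_N^2\ge c\beta^2I_N$.

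**Case 1: $D=\infty$.** At indices with $\beta>\beta_*$ we have $D_N^2\ge cI_N$, which dominates $\ln M_N$ by Assumption 3. At the other indices, $M_N=1$. Proposition 3.1 thus shows that the rejection probability tends to one. This proves (i), and (ii) is immediate.

**Case 2: $D<\infty$.** Now $\beta\to0$. Let $\delta'$ attain the minimum in (3.5). Then $V(\delta')=O(1)$, and so $\|\delta'-\delta\|\le C(\beta+N^{-1/2})\to0$. Thus $\delta'$ stays away from the boundary, and $\Delta_{\delta'}$ is local with $v=D_N^2$. Lemma C.3(i) gives Proposition 3.2.

It also gives $E_{\bar Q_\theta}[\phi_N]=E[\phi_Ne^{T-D^2/2}]+o(1)$, where $T$ converges in law to $N(0,D^2)$ under $P$. By the Neyman–Pearson lemma, this is at most $\Phi(D-z_\alpha)+o(1)$. This proves (ii).

We turn to (i). The statistic $T$ equals $\beta\sigma\tilde T$ plus a linear function of $X'\psi$. By (C.7) and the Cauchy–Schwarz inequality, $E[T\tilde T]=\beta\sigma\le D_N$. Lemmas C.3(ii) and C.4 now give, under $Q$,
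$$\hat S/\hat\sigma-\beta\sigma(\delta')\rightsquigarrow N(0,1),\qquad\beta\sigma(\delta')\le D_N.\tag{C.8}$$

To obtain the reverse inequality, we use a second null value. For large $N$, the continuous map $\delta''\mapsto\delta+\beta g(\delta'')$ sends $\Theta_\delta$ into itself. By Brouwer's theorem it has a fixed point $\delta^*$, and $\delta^*-\delta\to0$. At this point $\Delta_{\delta^*}=\beta(s-Xg(\delta^*))$, so (3.5) gives $\beta\sigma(\delta^*)\ge D_N$.

We check that $\Delta_{\delta^*}$ is local. Its mean is the weighted least squares residual of $\beta E_{\delta^*}s$ on $X$. By Lemma A.1(c) and (C.2),
$$\|\bar\Delta(\delta^*)\|\le C\|\beta E_{\delta^*}s+X(\delta-\delta')\|\le C\|\bar\Delta(\delta')\|+C\beta\|\bar\Delta(\delta^*)-\bar\Delta(\delta')\|.$$
Since $\beta\to0$, this implies $\|\bar\Delta(\delta^*)\|=O(1)$. Lemma A.1(b) then gives $V(\delta^*)=O(1)$.

The convergence in (C.8) therefore also holds with $\delta^*$ in place of $\delta'$, for the same statistic under the same $Q$. The two centerings must differ by $o(1)$. They lie on opposite sides of $D_N$, so both equal $D_N+o(1)$. This proves (i). ∎

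*Proof of Theorem 3.3.* If $D_N\to\infty$, the power tends to one. If $D_N$ is bounded, Proposition 3.2 gives $2\ln(1/\pi_N)=v_2+o(1)\le D_N^2+o(1)$. The claim with $\kappa=2$ follows from Theorem 3.2(i).

Suppose each $s_j$ has degree at most $r$. Expanding in orthogonal monomials gives $\sum_kq_kE[(\partial_k\Delta_j)^2]\le r\operatorname{Var}(\Delta_j)$. Since $f_jf_k=\sqrt{\omega_jq_k}\sqrt{\omega_kq_j}$,
$$v_2\le\sum_{j,k}\omega_jq_kE[(\partial_k\Delta_j)^2]\le rv_1.$$
Thus $D_N^2\ge(1+1/r)v_2$, which gives $\kappa=2+2/r$.

For sharpness, take the regular network of (3.6). At $\delta^*$ we have $E\Delta=0$ and $v_1=v_2=f(\delta^*)^2\beta^2N/n_0$. The preceding proof gives $D_N^2=v_1+v_2+o(1)$. Lemma C.3(i), applied at $\delta^*$, gives $\ln(1/\pi_N)=v_2/2+o(1)$. This proves (3.6), and Theorem 3.2(ii) rules out $\kappa>4$. ∎

*Proof of Proposition 3.3.* If $D_N\to\infty$, the test rejects with probability tending to one, and noncoverage is at most $\alpha_2+o(1)$. By the union bound, it remains to show that the Wald interval has noncoverage $\alpha_1+o(1)$ when $D_N$ is bounded.

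Work at $\delta^*=\delta+\beta g$, where $T=\beta\sigma\tilde T$. Under $P$, expanding the likelihood equations gives
$$\hat\delta-\delta^*=(X'\Omega X)^{-1}X'\psi+o_P(N^{-1/2}).$$
Also $\hat g-g=O_P(N^{-1/2})$, because $\max_j|\hat\omega_j-\omega_j|=O_P(N^{-1/2})$ and $X'\Omega s/N$ has variance $O(1/N)$ by (A.1).

Put $se^2=\lambda'(X'\Omega X)^{-1}\lambda+(\lambda'g)^2/\sigma^2$, which is at least $c/N$. By Lemma C.4, $\widehat{se}/se=1+o_P(1)$ and
$$\frac{\lambda'(\tilde\delta-\delta)}{se}=\check T+\frac{\beta\lambda'g}{se}+o_P(1),\qquad\check T=\frac{\lambda'(X'\Omega X)^{-1}X'\psi-(\lambda'g/\sigma)\tilde T}{se}.$$
The statistic $\check T$ is the score of a local perturbation. By (C.7), it has unit variance and $E[T\check T]=-\beta\lambda'g/se$. Lemma C.3(ii) shows that $\lambda'(\tilde\delta-\delta)/\widehat{se}$ converges in law to $N(0,1)$ under every selection. ∎
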